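# Passive Learning of Symbolic Automata from Random Words with a Statistical Learner for the Guards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic automata handle huge alphabets by placing predicates on their transitions. In active learning, a learner for the predicates can be turned into a learner for the automata. We prove lifting theorems of this kind for passive learning, from random words with independent letters and one label per word. The predicate learner is a black box that uses statistical queries (SQ) and works under every letter distribution.

Consider automata that branch two ways at each state. Their behavior on words of any fixed length is SQ-learnable in polynomial time if and only if their predicates are. If words of length at most $\ell$ reach and distinguish all states with noticeable probability, the whole automaton is recovered, with approximate guards, in time polynomial of degree $O(\ell)$. This degree is optimal for SQ algorithms. Under a nondegeneracy condition (likely shortest paths, distinguishable successors, linearly independent guards), the time is polynomial whatever the depth of the automaton. These results cover linear inequalities in any dimension, under an arbitrary unknown letter distribution and random label noise. For arbitrary branching, we derive analogues of the first two results from a one-letter regression problem.

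## 1 Introduction

Symbolic finite-state automata (SFA) describe languages over alphabets too large to enumerate, such as vectors of integers [10]. Their transitions carry predicates, called guards. To learn an SFA one must find both its graph and its guards, and each task seems to presuppose the other.

In active learning [1], Argyros and D'Antoni [2] solved this problem. Their algorithm MAT\* uses any query learner for the predicates as a subroutine.

In passive learning, the known algorithms target ordered alphabets. Verwer et al. [22] learn interval guards by starting from overly general transitions and *splitting* them. Fisman et al. [14] give a sufficient condition for identification from a characteristic sample, and apply it to monotonic algebras. Habermehl and Loulergue [16] combine splitting and merging into an algorithm, SAI, with smaller characteristic samples for these algebras. They ask for a passive counterpart of MAT\*, and for conditions on the algebra that are necessary or sufficient for learning.

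The characteristic samples of [14, 16] contain the exact endpoints of the guards, and they repeat the same suffixes after different prefixes. Random data over a huge alphabet usually has neither property, since no letter needs to occur twice.

In this work, we study the question of [16] for random data. Letters are drawn independently from an unknown distribution, and only the whole word is labeled. The subroutine is a learner in the statistical query model of Kearns [18]. Call an automaton *two-way* if each state tests one predicate. For two-way automata over any class of predicates that is SQ-learnable under all distributions, we prove the following.

1. The behavior on words of any fixed length is learnable in polynomial time, with no assumption on the automaton. For SQ algorithms, the condition on the predicates is also necessary (Theorem 1, Corollary 1).
2. If random words of length at most $\ell$ reach and distinguish the states with noticeable probability, the automaton is recovered in polynomial time of degree $O(\ell)$ (Theorem 2).
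3. If the automaton is *nondegenerate* (Definition 2), the degree does not depend on its depth (Theorem 3).

Here recovery means that the states are found exactly and the guards up to a small error. Theorems 1 and 2 hold for any branching, given a suitable learner for step functions of one letter. Theorem 4 gives two SQ lower bounds. The degree $O(\ell)$ is optimal, and for general branching the depth can force exponential cost even when single letters distinguish all states.

The proofs rest on two ideas. The first is to simulate a learner on several states at once, and to split the simulation when one of the learner's own queries tells the states apart. The second addresses the growth of errors. An inexact guard contaminates the data of the next state, whose guard then comes out less exact still. We measure the contamination with a test whose bias is a *product* of two errors, and subtract it.

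Section 2 gives the definitions and Section 3 the algorithms. Section 4 contains the proofs. We discuss related work in Section 5 and conclude in Section 6.

## 2 Preliminaries

### 2.1 Symbolic Automata

Letters are elements of $\mathbb D=\{0,1\}^d$. Automata are deterministic and complete, and have $n$ states, all reachable. The guards leaving a state $q$ form a **partition** $g_q:\mathbb D\to\{1,\dots,b\}$. The state has successors $q^1,\dots,q^b$, not necessarily distinct, and $\delta(q,x)=q^{g_q(x)}$. The **depth** of a state is its distance from the initial state.

A **guard family** $\mathcal G$ is a set of partitions, with a size parameter $s\ge\max(d,b,2)$ and a set of admissible distributions on $\mathbb D$. All distributions are admissible unless we say otherwise. There are two main examples.

- **Interval guards** are the partitions of $\{0,\dots,2^d-1\}$ into at most $b$ intervals.
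- **Two-way guards** are the predicates $g:\mathbb D\to\{0,1\}$ of a class $\mathcal C$. The successors are then written $q^0,q^1$.

A **sink** is a state all of whose transitions are loops. The other states are **active**.

### 2.2 Automata Learning

An example is a word with its label $y\in\{0,1\}$. Its length is uniform in $\{0,\dots,L\}$, and its letters are drawn independently from an unknown admissible distribution $D$. The *mass* of a set of letters is its probability under $D$.

An **$\varepsilon$-copy** of the target has, up to renaming, the same states, initial state and final states. At each state, its transition function is wrong on letters of mass at most $\varepsilon$. It therefore misclassifies a random word of any length $m$ with probability at most $m\varepsilon$. Its guards are given as circuits and need not belong to $\mathcal G$.

A **statistical query** is a function $\varphi(w,y)\in[-1,1]$ on the labeled words of some length at most $L$. An answer is **valid** if it is within the *tolerance* $\tau$ of $\mathbb E\varphi$. The **cost** of an SQ algorithm is the maximum of $1/\tau$ and its running time, which includes the time to evaluate its queries and its output.

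An SQ algorithm must halt in time whatever the answers. It is correct if, for every target and every way of answering, the event "all answers are valid and the output is wrong" has probability at most $1/10$. This is equivalent to the usual definition, since any way of answering can be made valid from its first invalid answer on.

An algorithm of cost $T$ can be simulated from examples in time $\mathrm{poly}(T,L)$. If labels are flipped independently at a known rate $\eta<1/2$, the time is $\mathrm{poly}(T,L,1/(1-2\eta))$ [18]. We omit these factors.

A class $\mathcal C$ is **SQ-learnable** if, for all $D$ and $g\in\mathcal C$, queries about $(x,g(x))$ yield a predicate of error at most $\varepsilon$ at cost $\mathrm{poly}(s,1/\varepsilon)$. Linear inequalities with $s$-bit integer coefficients and inputs are SQ-learnable, by the algorithm of [12] in the SQ form given in [4]. Hence so are conjunctions, decision lists, and polynomial inequalities of fixed degree.

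Some assumption on the automaton is needed, because automata over two letters already compute parities, which are not SQ-learnable [18]. We use two conditions, whose parameters are given to the learner together with $n$. The first is a probabilistic form of the characteristic sample of [16].

**Definition 1.** An automaton is **$(\gamma,k,r)$-observable** for $D$ if:

- each state is reached with probability at least $\gamma$ by a random word of some length at most $k$;
- any two states are distinguished with probability at least $\gamma$ by a random word of some length at most $r$.

Let $a_m(q,u)$ be the probability that $uv$ is accepted from $q$ when $v\sim D^m$.

**Definition 2.** A two-way automaton with at most one accepting and one rejecting sink is **$(\gamma,r)$-nondegenerate** for $D$ if:

- **(N1)** for every $k$, each state of depth $k$ is reached with probability at least $\gamma$ by a random word of length $k$;
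- **(N2)** for each active $q$ there are $j\le r$ and $m\le n$ with $\mathbb E_{u\sim D^j}|a_m(q^0,u)-a_m(q^1,u)|\ge\gamma$;
- **(N3)** the covariance matrix of the guards $g_q$ of the active states has all its eigenvalues at least $\gamma$.

For $r=0$, (N2) says that the two successors accept random words of some length with different probabilities. Condition (N3) is a quantitative form of linear independence, and it excludes repeated guards. The depth is not bounded: a layered automaton satisfies (N1) as soon as each state is visited with probability $\gamma$.

## 3 Learning SFAs

### 3.1 Step Learners

A passive learner does not see which transition a letter takes. It sees a suffix and a label, whose distribution depends on that transition. This leads to the following one-letter problem.

**Definition 3.** A **step function** is a map $U=u\circ g$, where $g\in\mathcal G$ and $u$ takes values in $[-1,1]$. A **step learner** receives $\theta$ and queries $\mathbb E_D[\psi]$ and $\mathbb E_D[\psi U]$ for functions $\psi:\mathbb D\to[-1,1]$. It returns a function $\hat U:\mathbb D\to[-1,1]$, with the list of its values, such that $\mathbb E|\hat U-U|\le\theta$.

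It is **efficient** if its cost is $\mathrm{poly}(s,1/\theta)$. It is **sharp** if its time is $\mathrm{poly}(s,\log(1/\theta))$ and its tolerance is $\theta/\mathrm{poly}(s,\log(1/\theta))$.

We will show that interval guards and all SQ-learnable two-way guards have sharp step learners.

The failure probability of a step learner drops to $2^{-\Omega(t)}$ with $t$ runs at accuracy $\theta/10$: keep an output whose estimated distance to most outputs is at most $\theta/4$. Our analysis compares each call with at most exponentially many step functions. So polynomially many repetitions and a union bound let us assume throughout that no call is both validly answered and wrong.

### 3.2 Splitting

We first learn the behavior on words of one length, in a setting more general than automata.

A **source** of length $0$ is a distribution of a label $y\in\{0,1\}$. A source $P$ of length $\ell$ consists of an admissible $D$, a partition $g\in\mathcal G$, and sources $P_1,\dots,P_b$ of length $\ell-1$. It draws $x\sim D$, then $(w,y)\sim P_{g(x)}$, and outputs $(xw,y)$. The letter distribution may thus depend on the path taken. The goal is to approximate $F_P(w)=\mathbb E[y\mid w]$.

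The algorithm $\mathtt{Fork}_\ell$ has an accuracy parameter $\alpha$. For $\ell=0$ it queries $\mathbb E y$ with tolerance $\alpha$ and returns the answer, clipped to $[0,1]$. For $\ell\ge1$, let $\tau$ be the tolerance of $\mathtt{Fork}_{\ell-1}$ and put
$$\rho=1/\lceil15b^2/\alpha\rceil,\qquad \beta=\rho\tau/20,\qquad \theta=\rho\beta .$$
Masses are estimated within $\rho$.

**Algorithm 1: $\mathtt{Fork}_\ell$.** Maintain a partition of $\mathbb D$ into regions, each with its own run of $\mathtt{Fork}_{\ell-1}$. Start with the single region $\mathbb D$. While the run of some region $R$ has a pending query $\varphi$:

1. Learn the step function $U(x)=\mathbb E_{P_{g(x)}}\varphi$ to accuracy $\theta$, obtaining $\hat U$. The queries needed are the queries $\psi(x)$ and $\psi(x)\varphi(w,y)$ to $P$.
2. Call a value $c$ of $\hat U$ *frequent* if $R\cap\{|\hat U-c|\le2\beta\}$ has estimated mass at least $6b\rho$.
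3. If all frequent values are within $\tau/2$ of each other, answer $\varphi$ with one of them, or with $0$ if there is none.
4. Otherwise take frequent values $c,c'$ with $c'-c>\tau/2$. Consider $1/\rho$ points, spaced $3\beta$ apart, in the middle third of $[c,c']$. Choose the point $t$ for which $\{|\hat U-t|\le\beta\}$ has the least estimated mass. **Split** $R$ into $R\cap\{\hat U<t\}$ and $R\cap\{\hat U\ge t\}$. Give each part a copy of the run, with $\varphi$ still pending.

Abort if there are ever more than $b$ regions. At the end, return $\hat F(xw)=\hat F_R(w)$, where $R$ is the region of $x$ and $\hat F_R$ is the output of its run.

### 3.3 Merging

For observable automata we fold the outputs of $\mathtt{Fork}$ with an observation table, as in Gold's algorithm [15].

**Algorithm 2.** Put $\ell=k+r+1$.

1. Draw $\lceil\gamma^{-1}\ln(100n^2)\rceil$ unlabeled words of each length at most $k$, forming a list $S$. Form $W$ in the same way with the lengths at most $r$.
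2. Run $\mathtt{Fork}$ for each length at most $\ell$ and round the outputs. Choose the accuracy so that the resulting classifier $\hat f$ has error at most $\zeta=\varepsilon/(100|S||W|)$ at each length.
3. Put $\mathrm{row}(u)=(\hat f(uv))_{v\in W}$. Merge the words of $S$ with equal rows into one state, and fix a representative $u$ of each state.
4. On a letter $x$, go from $u$ to the state with row $\mathrm{row}(ux)$, or to any state if there is none. The state is final if $\hat f(u)=1$. The initial state is that of the empty word.

### 3.4 The SAL Algorithm

Algorithm 2 is exponential in the depth. For nondegenerate automata we instead explore the states layer by layer, in the red-blue style of [19]. We call this algorithm SAL, for Symbolic Automaton Lifting. It uses a sharp step learner.

Write $P_q(\varphi)$ for the expectation of $\varphi$ when words are labeled from the state $q$. Extend $P_q$ linearly to sums of queries of different lengths. Put $\Delta_q=P_{q^1}-P_{q^0}$, which is zero for a sink. For a function $\psi$ of one letter, let $(\psi\otimes\varphi)(xw,y)=\psi(x)\varphi(w,y)$. Then
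$$P_q(\psi\otimes\varphi)=\mathbb E\big[\psi(x)\,P_{\delta(q,x)}(\varphi)\big]=\mathbb E[\psi]\,P_{q^0}(\varphi)+\mathbb E[\psi g_q]\,\Delta_q(\varphi).\tag{1}$$

A **view** is a combination $M=\sum_tc_tP_t$ that the learner can query, although it does not know the coefficients. Conditioning on a property of a prefix gives a view, and linear combinations of views are views. We say that $M$ is **$\xi$-close** to $P_q$ if $|c_q-1|+\sum_{t\ne q}|c_t|\le\xi$.

Below, all numerical values are estimates within $\varepsilon^2$. Each call of the step learner uses a $\theta$ just large enough for its tolerance to cover the error of its answers, as bounded in Section 4. Let $\tau$ be the least tolerance of $\mathtt{Fork}_j$, for $j\le r$, when $\alpha=\gamma/(3r+3)$.

The first procedure finds a rough guard from a view.

**Algorithm 3: $\mathtt{Guard}(M)$.**

1. For all $j\le r$ and $m\le n$, run $\mathtt{Fork}_j$ with this $\alpha$. Read each query $\varphi$ as a query on words of length $j+m$ that ignores the last $m$ letters. Answer it with $M(1\otimes\varphi)$.
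2. For each $\varphi$ that was asked, run the step learner, answering $\mathbb E[\psi U]$ with $M(\psi\otimes\varphi)$. Call the result $\hat U_\varphi$.
3. Let $z$ be the query $\varphi$ that maximizes $\mathbb E|\hat U_\varphi-\mathbb E\hat U_\varphi|$. If the maximum is below $\gamma\tau/2$, report a sink. Otherwise return $z$ and the predicate $h=\mathbf 1[\hat U_z>\mathbb E\hat U_z]$.
4. Report the state as final if $M$ gives label $1$ to the empty word with weight above $1/2$.

Each state $t$ found so far keeps its view $M_t$ and, if it is active, its query $z_t$ and guard $h_t$. The second procedure improves the guard of a new active state $q=p^i$. Write $q'=p^{1-i}$.

**Algorithm 4: $\mathtt{Refine}(q)$**, for $q$ of depth $k$.

1. *Dual functions.* Let $\hat\Gamma$ be the covariance matrix of the guards $h_t$ of the active states found. Put $\omega_t=\sum_v(\hat\Gamma^{-1})_{tv}(h_v-\mathbb Eh_v)$.
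2. *State tests.* For active $u$, put $\lambda_u=M_u(\omega_u\otimes z_u)$ and $\varphi_u=\omega_u\otimes z_u/\lambda_u$. For a sink $u$, take the indicator that the empty word has the label of $u$, and subtract $\varphi_v$ for every active $v$ found with that label. Call the result $\varphi_u$.
3. *Subtraction.* Let $J$ be the set of active states of depth less than $k$ whose set of successors is not $\{q,q'\}$. For $t\in J$, pick a successor $u\notin\{q,q'\}$. Put $\chi_t=\omega_t\otimes\varphi_u$ if $u=t^1$, and $\chi_t=-\omega_t\otimes\varphi_u$ otherwise. Define
$$M'=M_p-\sum_{t\in J}M_p(\chi_t)\,M_t .$$
4. *Candidates.* Define the views
$$A(\varphi)=\frac{M'(\mathbf 1[h_p=i]\otimes\varphi)}{D(h_p=i)},\qquad A'(\varphi)=\frac{M'(\mathbf 1[h_p\ne i]\otimes\varphi)}{D(h_p\ne i)} .$$
For each multiple $\sigma$ of $\varepsilon^2$ in $[-1,1]$, run the step learner with answers $\frac12(A-\sigma A')(\psi\otimes z_q)$. Keep $\mathbf 1[\hat U>\mathbb E\hat U]$ and its complement as candidates.
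5. *Selection.* Put $\mu=M_q(1\otimes z_q)$. Replace $h_q$ by the candidate $h$ with the greatest score $\mathrm{sign}(\lambda_q)\,\big(M_q(h\otimes z_q)-\mu\,\mathbb Eh\big)$.

**Algorithm 5: SAL.** Apply $\mathtt{Guard}$ to the unconditioned data, and color the resulting initial state red. Then run stages $k=1,2,\dots$ until no new state appears. Stage $k$ is as follows.

1. For each active red state $p$ of depth $k-1$ and each $i\in\{0,1\}$, create a blue successor. Its view conditions on the event that the current hypothesis is in $p$ after $k-1$ letters and that $h_p(x_k)=i$. Apply $\mathtt{Guard}$ to this view.
2. Merge sinks with the same label. Merge two active states if their guards are equal, or complementary, outside a mass $\gamma$. The older state keeps its data.
3. Apply $\mathtt{Refine}$ to each remaining active blue state. Color all remaining blue states red.

## 4 Properties of the Algorithms

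We first construct step learners. We then analyze splitting, merging and SAL, and end with the lower bounds.

### 4.1 Sharp Step Learners

For $R\subseteq\mathbb D$, let $U_R$ be the mean of $U$ on $R$, and put
$$C_R(\psi)=\mathbb E[\mathbf 1_R\,\psi\,(U-U_R)] .$$
When the mass of $R$ is well above the tolerance, four queries give $C_R(\psi)$ up to a constant times the tolerance.

Both learners below have a parameter $\kappa$ and build a partition into regions. A region of estimated mass below $\kappa$ is never split and gets the value $0$. The other final regions get their estimated means. The error on a region $R$ is then at most $\mathbb E[\mathbf 1_R|U-U_R|]+O(\kappa)$.

The first lemma adapts martingale boosting [20].

**Lemma 1.** *If $\mathcal C$ is SQ-learnable, then two-way guards over $\mathcal C$ have a sharp step learner.*

*Proof.* Write $U=a+\lambda g$ with $\lambda\in[0,2]$, where $g$ or its complement is in $\mathcal C$. We run the learner of $\mathcal C$ under both assumptions. Let $T$ be its cost at error $1/100$. Take $K=O(\log(1/\theta))$ with $4\cdot0.6^K\le\theta/2$. For a large constant $c$, put $\kappa=\theta/(cK^2)$ and use tolerance $\kappa/(cT)$.

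For a region $R$, let $m_i$ be the mass of $R\cap\{g=i\}$, and let $\mu_i$ be the conditional expectation on that set. Let $\mu$ be the conditional expectation on $R$. Put $p=m_1/(m_0+m_1)$ and $I=\lambda m_0m_1/(m_0+m_1)$. Direct computation gives
$$\mathbb E[\mathbf 1_R|U-U_R|]=2I,\qquad C_R(\psi)=I\,(\mu_1\psi-\mu_0\psi).$$

*Splitting one region.* If $I>0$, then
$$\mu_1\psi=\mu\psi+(1-p)\,C_R(\psi)/I,\qquad \mu_0\psi=\mu\psi-p\,C_R(\psi)/I .$$
Guess $p$ on a grid of step $1/(cT)$, and guess $I\in[\kappa,1]$ on a geometric grid of ratio $1+1/(cT)$. There are $O(T^2\log(1/\kappa))$ guesses.

Suppose $I\ge\kappa$. Since $|C_R(\psi)/I|\le2$, one guess gives $\mu_0\psi$ and $\mu_1\psi$ within $1/T$ for every $\psi$. This guess validly simulates the learner of $\mathcal C$ on the balanced distribution $(\mu_0+\mu_1)/2$. Its output $h$ satisfies $\mu_1h-\mu_0h\ge0.98$. We repeat each run $O(\log K)$ times, so that such an output is obtained in all regions with probability $9/10$.

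Among the outputs for all guesses, take the $h$ with the greatest estimated $C_R(h)$. These estimates are within $\kappa/100$. If the greatest is at least $2\kappa$, split $R$ by $h$. Otherwise freeze $R$.

A frozen region has $I\le3\kappa$. A split region has $I\ge C_R(h)\ge\kappa$, so $C_R(h)\ge0.98I-0.02\kappa\ge0.9I$. In that case $h$ errs on at most a tenth of each of the two classes in $R$.

*Boosting.* Start from $R_{0,0}=\mathbb D$. Let $R_{t,j}$ be the set of letters that were not frozen in the first $t$ rounds and received the value $h=1$ exactly $j$ times. Round $t+1$ splits or freezes each $R_{t,j}$. Put
$$Z_t=\sum_j\big(3^{2j-t}m_0(R_{t,j})+3^{t-2j}m_1(R_{t,j})\big).$$
Then $Z_0=1$ and $Z_{t+1}\le(0.9/3+0.1\cdot3)Z_t=0.6Z_t$.

We always have $I\le2\min(m_0,m_1)$. So the regions $R_{K,j}$ satisfy $\sum_j2I(R_{K,j})\le4Z_K\le\theta/2$. There are $O(K^2)$ regions in all, so freezing and estimation add an error $O(K^2\kappa)\le\theta/2$. ∎

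**Lemma 2.** *Interval guards have a sharp step learner.*

*Proof.* Put $\kappa=\theta/(cb^2d^2)$ for a large constant $c$, and explore the dyadic intervals from the top. At an interval $R$, for each dyadic level, draw $O(\log(bd))$ functions $\psi$ that give 4-wise independent signs to the intervals of that level. Estimate each $C_R(\psi)$ within $\kappa/2$. Halve $R$ if some estimate has absolute value at least $\kappa$.

An interval on which $U$ is constant is never halved. So there are at most $bd$ halvings.

Suppose $\mathbb E[\mathbf 1_R|U-U_R|]\ge8bd\kappa$. The interval $R$ is a disjoint union of at most $2bd$ dyadic intervals on which $U$ is constant. One of them, $H$, has $|C_R(\mathbf 1_H)|\ge4\kappa$. At the level of $H$, the variable $X=C_R(\psi)$ satisfies $\mathbb EX^2\ge16\kappa^2$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. By the Paley–Zygmund inequality, $|X|\ge2\kappa$ with probability at least $3/16$.

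Hence, with probability $9/10$, every such interval that is visited is halved. The total error is then $O(b^2d^2\kappa)\le\theta$. ∎

### 4.2 Splitting and Merging

**Lemma 3.** *If all the answers given to $\mathtt{Fork}_\ell$ are valid for a source $P$, then $\mathbb E_P|\hat F-F_P|\le(\ell+1)\alpha$.*

*Proof.* We use induction on $\ell$. The case $\ell=0$ is clear.

For each region $R$, define the *ideal region* $R^*$ by the same splits, with each $U$ in place of its approximation $\hat U$. The ideal regions partition $\mathbb D$ into unions of fibers of $g$. Let $X$ be the set of letters that some split made so far sends to different sides under $U$ and under $\hat U$. Outside $X$, each region coincides with its ideal region.

At each iteration, the set $B=\{|\hat U-U|>\beta\}$ has mass at most $\theta/\beta=\rho$. The windows in step 4 are disjoint. So one of them has mass at most $\rho$, and the chosen one has mass at most $3\rho$. A split adds to $X$ only letters of $B$ and of that window. Therefore, while at most $b-1$ splits have been made,
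$$D(X\cup B)\le4b\rho .$$

*The algorithm does not abort.* If $c$ is frequent, the set in step 2 has mass at least $5b\rho$. It thus contains a letter $x\notin X\cup B$. This letter lies in $R^*$ and has $|U(x)-c|\le3\beta<\tau/6$. In step 4, the point $t$ is more than $\tau/6$ away from both $c$ and $c'$. So both new ideal regions are nonempty. Since $g$ has at most $b$ fibers, there are never more than $b$ regions.

*The runs are valid.* Call a fiber $g^{-1}(i)$ *heavy* if its mass is at least $11b\rho$. Suppose it lies in $R^*$, and let $u_i=\mathbb E_{P_i}\varphi$ be the value of $U$ on it. A part of the fiber of mass at least $7b\rho$ lies in $R\setminus B$. Any value that $\hat U$ takes on this part is within $\beta$ of $u_i$, and is frequent. So an answer given in step 3 is within $\beta+\tau/2\le\tau$ of $u_i$.

This applies to the final ideal region containing the fiber and to all its ancestors. The whole run of that region is therefore valid for $P_i$. By induction, its output has error at most $\ell\alpha$ under $P_i$.

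The letters in $X$ or in light fibers have mass at most $4b\rho+11b^2\rho\le\alpha$, and the error on them is at most $1$. ∎

**Theorem 1.** *Let $\mathcal G$ be a guard family. Consider the problem of finding $\hat F$ with $\mathbb E_P|\hat F-F_P|\le\varepsilon$ by statistical queries to a source $P$ of length $\ell\ge1$.*

1. *It has cost $\mathrm{poly}(s,1/\varepsilon)$ for every fixed $\ell$ if and only if $\mathcal G$ has an efficient step learner.*
2. *If $\mathcal G$ has a sharp step learner, it has cost $(s\ell/\varepsilon)^{O(\ell)}$.*

*Proof.* Apply Lemma 3 with $\alpha=\varepsilon/(\ell+1)$. Let $\tau_j$ and $T_j$ be the tolerance and the time of $\mathtt{Fork}_j$. This algorithm simulates at most $b$ runs of $\mathtt{Fork}_{j-1}$. It makes at most $b(T_{j-1}+1)$ calls to the step learner, with $\theta=\rho^2\tau_{j-1}/20$. With an efficient step learner, $T_j$ and $1/\tau_j$ are thus polynomial for each fixed $j$.

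With a sharp step learner, the inverse tolerance and the number of steps grow at each level by a factor $\mathrm{poly}(s,1/\alpha,\log(1/\tau_{j-1}))$. By induction this factor is $\mathrm{poly}(s\ell/\varepsilon)$. Each query is a product of at most $\ell$ one-letter functions and possibly the label, so its evaluation takes time $\mathrm{poly}(s\ell/\varepsilon)$. This proves part 2.

For the converse in part 1, a step function $U$ defines a source of length $1$ with $\mathbb E[y\mid x]=(1+U(x))/2$. The expectation of any query to this source has the form $\mathbb E[\psi_0]+\mathbb E[\psi_1U]$. Learn the source to accuracy $\theta/4$, and round $2\hat F-1$ to a grid of step $\theta/2$. ∎

**Theorem 2.** *Let the target be $(\gamma,k,r)$-observable, and let $L\ge\ell=k+r+1$. With a sharp step learner, Algorithm 2 returns an $\varepsilon$-copy with probability $9/10$ in time $(sn\ell/(\gamma\varepsilon))^{O(\ell)}$. With an efficient step learner, its time is polynomial for each fixed $\ell$.*

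*Proof.* Theorem 1 gives $\hat f$ within the stated time, and we make its failure probability at most $0.05$. Except with probability $0.02$, the words of $S$ reach every state and those of $W$ distinguish every pair of states. In that case, two correct rows are equal exactly when their words reach the same state.

For $u\in S$, $v\in W$ and $x\sim D$, the words $uv$ and $uxv$ have independent letters and are independent of $\hat f$. Each is misclassified with probability at most $\zeta$. So the rows of $S$ are all correct except with probability $|S||W|\zeta\le0.01$.

Similarly, $\sum_{u\in S}D\{x:\mathrm{row}(ux)\text{ is wrong}\}$ has expectation at most $\varepsilon/100$. By Markov's inequality, it exceeds $\varepsilon$ with probability at most $0.01$. Outside these events the output is an $\varepsilon$-copy. ∎

### 4.3 Analysis of SAL

In this section the target is $(\gamma,r)$-nondegenerate and the step learner is sharp. Put $N=(sn(r+2)/\gamma)^{r+1}$, so that $1/\tau\le N^{O(1)}$ by Theorem 1. We write $\tilde O(\xi)$ for a quantity of absolute value at most $\xi\,(N\log(1/\varepsilon))^{O(1)}$.

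By decreasing $\varepsilon$, we may assume $\varepsilon\le N^{-C}$ for a large constant $C$. Every term $\tilde O(\varepsilon)$ below is then much smaller than $\gamma^2\tau$, and every term $\tilde O(\varepsilon^2)$ is at most $\varepsilon$. By (N3), the guard of an active state has variance at least $\gamma$, so both its values have mass at least $\gamma$.

**Lemma 4.** *Let $M$ be $\xi$-close to $P_q$, where $\varepsilon^2\le\xi=\tilde O(\varepsilon)$. Then $\mathtt{Guard}(M)$ correctly reports whether $q$ is final and whether it is a sink. If $q$ is active, then $|\Delta_q(z)|\ge\gamma\tau$, and $h$ differs from $g_q$ or from its complement on a mass $\tilde O(\xi)$.*

*Proof.* The claim about final states is immediate. Suppose $q$ is active, and take $j,m$ from (N2). Label words of length $j+m$ from $q^i$ and keep only their first $j$ letters. This is a source of length $j$ whose function $F$ is $a_m(q^i,\cdot)$.

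By (1), each answer in step 1 is within $\tau/2$ of a convex combination of $P_{q^0}(\varphi)$ and $P_{q^1}(\varphi)$. Suppose every query had $|\Delta_q(\varphi)|\le\tau/2$. The run would then be valid for both sources. By Lemma 3, its output would be within $\gamma/3$ of both $a_m(q^0,\cdot)$ and $a_m(q^1,\cdot)$, contradicting (N2). So some query has $|\Delta_q(\varphi)|>\tau/2$.

By (1), the answers in step 2 are correct within $O(\xi)$ for the step function $U_\varphi=P_{q^0}(\varphi)+\Delta_q(\varphi)g_q$. Sharpness gives $\mathbb E|\hat U_\varphi-U_\varphi|=\tilde O(\xi)$. Moreover,
$$\mathbb E|U_\varphi-\mathbb EU_\varphi|=2\,\mathrm{Var}(g_q)\,|\Delta_q(\varphi)| .$$
For a sink this is always zero. For an active state it exceeds $\gamma\tau$ for some $\varphi$. So step 3 decides correctly.

For an active state, the quantity is at least $\gamma\tau/2$ at $z$, which gives $|\Delta_q(z)|\ge\gamma\tau$. The two values of $U_z$ therefore lie on opposite sides of its mean, at distance at least $\gamma^2\tau$ from it. Markov's inequality bounds the error of $h$ by $\tilde O(\xi)$. ∎

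Complementing a guard and exchanging the two successors preserves Definition 2. So we may assume that each $h_q$ approximates $g_q$ itself.

Lemma 4 loses a polynomial factor, and applying it once per layer would lose an exponential one. The next lemma recovers the loss. Let $Q_k$ be the set of states of depth at most $k$.

**Lemma 5.** *Let $q=p^i$ be an active state of depth $k$, with $p$ of depth $k-1$. Assume that:*

- *the states found are exactly those of $Q_k$, and the successors of the states of $Q_{k-1}$ are known;*
- *each $M_t$ is $\tilde O(\varepsilon)$-close to $P_t$ and involves only states of depth at most that of $t$;*
- *for each active $t\in Q_k$, the guard $h_t$ has error $\tilde O(\varepsilon)$, and $|\Delta_t(z_t)|\ge\gamma\tau$.*

*Then $\mathtt{Refine}(q)$ returns a guard of error $\tilde O(\varepsilon^2)$.*

*Proof.* We follow the five steps.

*Dual functions.* Let $\Gamma$ be the covariance matrix of the true guards of the active states of $Q_k$. Both $\hat\Gamma$ and the matrix $(\mathrm{Cov}(h_t,g_v))_{t,v}$ are within $\tilde O(\varepsilon)$ of $\Gamma$. By (N3), $\|\hat\Gamma^{-1}\|\le2/\gamma$. Hence, for active $t,v\in Q_k$,
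$$|\omega_t|=\tilde O(1),\qquad \mathbb E\omega_t=\tilde O(\varepsilon^2),\qquad \mathbb E[\omega_tg_v]=\mathbf 1_{t=v}+\tilde O(\varepsilon).\tag{2}$$

*State tests.* Equations (1) and (2) give $\lambda_u=\Delta_u(z_u)+\tilde O(\varepsilon)$. They also give, for active $u$ and every $v\in Q_k$,
$$P_v(\varphi_u)=\mathbf 1_{u=v}+\tilde O(\varepsilon).\tag{3}$$
There is at most one sink with each label, so (3) follows for sinks $u$ as well.

*Subtraction.* Let $t\in J$. By (N2) its two successors are distinct, so the required successor $u$ exists. For $v\in Q_{k-1}$, equations (1) and (2) give
$$P_v(\chi_t)=\pm\,\mathbb E[\omega_tg_v]\,\Delta_v(\varphi_u)+\tilde O(\varepsilon^2).$$
This is $1+\tilde O(\varepsilon)$ for $v=t$, and $\tilde O(\varepsilon)$ for $v\ne t$.

For $v=p$, *both* factors are $\tilde O(\varepsilon)$. The first is small by (2), since $p\notin J$. The second is small by (3), since $u$ is not a successor of $p$. Thus $P_p(\chi_t)=\tilde O(\varepsilon^2)$.

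Write $M_p=\sum_{v\in Q_{k-1}}c_vP_v$. Since $\sum_{v\ne p}|c_v|=\tilde O(\varepsilon)$, we obtain
$$M_p(\chi_t)=c_t+\tilde O(\varepsilon^2).$$
Now $c_t=\tilde O(\varepsilon)$, and $M_t$ is $\tilde O(\varepsilon)$-close to $P_t$. So the term subtracted for $t$ equals $c_tP_t$, up to coefficients of total size $\tilde O(\varepsilon^2)$.

It follows that $M'$ is still $\tilde O(\varepsilon)$-close to $P_p$. Up to $\tilde O(\varepsilon^2)$, it involves only sinks and states whose successors are $q$ and $q'$.

*Candidates.* By (1), the views $A$ and $A'$ are $\tilde O(\varepsilon)$-close to $P_q$ and $P_{q'}$ respectively. Up to $\tilde O(\varepsilon^2)$, they involve only $q$, $q'$ and sinks. Let $\sigma$ be the grid point nearest to the ratio of the coefficients of $q'$ in $A$ and in $A'$. This ratio is $\tilde O(\varepsilon)$.

Up to $\tilde O(\varepsilon^2)$, the view $A-\sigma A'$ is $aP_q$ plus a combination of sinks, where $a=1+\tilde O(\varepsilon)$. A sink ignores the next letter. Therefore
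$$(A-\sigma A')(\psi\otimes z_q)=\mathbb E[\psi U]+\tilde O(\varepsilon^2),\qquad U=a\,\Delta_q(z_q)\,g_q+\text{constant},$$
with $|U|\le2$. The sharp learner approximates $U/2$ within $\tilde O(\varepsilon^2)$. As in Lemma 4, one of the two resulting candidates has error $\tilde O(\varepsilon^2)$.

*Selection.* Write $M_q=\sum_tc'_tP_t$, and put $V(x)=\sum_tc'_tP_{\delta(t,x)}(z_q)$. The score of $h$ is $\mathbb E[hG]$, where $G=\mathrm{sign}(\lambda_q)(V-\mu)$.

At *every* letter, $V$ is within $\tilde O(\varepsilon)$ of $P_{q^0}(z_q)+\Delta_q(z_q)g_q$. So $G\ge\gamma^2\tau/2$ where $g_q=1$, and $G\le-\gamma^2\tau/2$ where $g_q=0$. Also $|G|\le3$. Every predicate $h$ thus satisfies
$$\tfrac12\gamma^2\tau\,D(h\ne g_q)\ \le\ \mathbb E[g_qG]-\mathbb E[hG]\ \le\ 3\,D(h\ne g_q).$$
By the upper bound, some candidate scores within $\tilde O(\varepsilon^2)$ of $g_q$. By the lower bound, the selected candidate has error $\tilde O(\varepsilon^2)$. ∎

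**Theorem 3.** *Let $\mathcal C$ be SQ-learnable and let $D$ be any letter distribution. Let the target be a two-way automaton over $\mathcal C$ that is $(\gamma,r)$-nondegenerate for $D$, and let $L\ge2n+r+2$. Then SAL is an SQ algorithm that returns an $\varepsilon$-copy at cost*
$$\big(sn(r+2)/\gamma\big)^{O(r+1)}\cdot\mathrm{poly}(1/\varepsilon).$$

*Proof.* Lemma 1 supplies the sharp step learner. We prove that the following holds before stage $k$.

- The red states are those of $Q_{k-1}$, and the successors of the states of $Q_{k-2}$ are known.
- Each red view $M_t$ is $(4n\varepsilon/\gamma^2)$-close to $P_t$, and involves only states of depth at most that of $t$.
- Each active red state $t$ has $|\Delta_t(z_t)|\ge\gamma\tau$ and a guard of error at most $\varepsilon$.

The view of the initial state is exact. So Lemma 4 with $\xi=\varepsilon^2$ gives the case $k=1$.

Consider the blue successor of $p$ for the value $i$ in stage $k$. As long as the true run and the hypothesis run are in the same red state, a fresh letter is misclassified with probability at most $\varepsilon$. So some letter among the first $k\le n$ is misclassified with probability at most $n\varepsilon$.

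By (N1) and (N3), the conditioning event has probability at least $\gamma^2-n\varepsilon\ge\gamma^2/2$. The suffix is independent of the first $k$ letters. The blue view is therefore a convex combination of the $P_t$ with $t\in Q_k$, and it is $(4n\varepsilon/\gamma^2)$-close to $P_{p^i}$. By Lemma 4, sinks are recognized and each active blue state gets a guard of error $\tilde O(\varepsilon)$.

For distinct active states $t$ and $v$, (N3) gives $\mathrm{Var}(g_t\pm g_v)\ge2\gamma$. So $g_t$ differs from both $g_v$ and $1-g_v$ on a mass at least $2\gamma$. Step 2 therefore merges exactly the copies of the same state.

The assumptions of Lemma 5 now hold. It brings the error of each new guard down to $\tilde O(\varepsilon^2)\le\varepsilon$, which restores the invariant. The bounds in the invariant do not depend on $k$, so neither do the factors hidden in $\tilde O$.

After at most $n$ stages, the hypothesis is an $\varepsilon$-copy. Each view is a linear combination of at most $n$ conditional expectations, on events of probability $1/\tilde O(1)$. Each query involves a prefix of at most $n$ letters and a suffix of at most $n+r+2$ letters. Every guard is a threshold of one output of the step learner, so its size does not grow with $k$. The total cost is $\mathrm{poly}(N,1/\varepsilon)$. ∎

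**Corollary 1.** *For a class $\mathcal C$ of predicates, the following are equivalent.*

1. *$\mathcal C$ is SQ-learnable.*
2. *For every fixed $\ell\ge1$, two-way automata over $\mathcal C$ are SQ-learnable on words of length $\ell$, under every letter distribution, at cost $\mathrm{poly}(s,1/\varepsilon)$.*

*When they hold, Theorem 2 applies with a sharp step learner, and Theorem 3 applies. This is the case for linear inequalities in any dimension.*

*Proof.* Lemma 1 and Theorem 1 give one direction. For the other, take $\ell=1$ and the automaton whose initial state tests $g$ and moves to an accepting or a rejecting sink. ∎

*Remark.* This three-state automaton is $(\mathrm{Var}(g),0)$-nondegenerate. So a learner as in Theorem 3 also yields an SQ learner for $\mathcal C$, provided the latter may draw unlabeled letters to fill the other positions of a word.

### 4.4 Lower Bounds

**Theorem 4.** *The following hold under the uniform letter distribution.*

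1. *There are $(\frac12,\ell,\ell)$-observable two-way automata with $2\ell+1$ states, each testing one bit of the letter, for which learning on words of length $\ell$ with error below $1/4$ has SQ cost $\Omega(d^{\ell/3})$.*
2. *For every power of two $m\ge4$, there is a guard family with $b=m$ and $s=\mathrm{poly}(m)$ with the following properties. It has a sharp step learner. Finding $0.01$-copies of its $(\frac1{4m},m,1)$-observable automata with $m^2+1$ states has SQ cost $2^{\Omega(m)}$.*

*Proof.* Both parts use the orthogonality argument of [5].

**Part 1.** For $i_1,\dots,i_\ell\in\{1,\dots,d\}$, accept the words $x_1\cdots x_\ell$ for which the sum over $j$ of the $i_j$-th bit of $x_j$ is odd. Reject all other words. The minimal automaton has the stated properties.

The $d^\ell$ label functions, written with values $\pm1$, are orthonormal. Answer queries of length $\ell$ as if the label were a fair coin. Queries of other lengths do not depend on the target. By Bessel's inequality, an answer is invalid at tolerance $1/T$ for at most $T^2$ targets. An output is correct for at most one target. So an algorithm of cost $T$ needs $T^3+1\ge0.9\,d^\ell$.

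**Part 2.** *The automata.* The states form layers $0,\dots,m$. Layer $0$ has one state, numbered $1$. Every other layer has states numbered $1,\dots,m$. A state is final if its number is at most $m/2$.

A letter consists of a binary matrix $Z$ and of one triple $e_k\in\{1,\dots,m\}^3$ for each layer $k$. A triple $e=(i,j,j')$ acts as the map that sends $i$ to $j'$ and every other number to $j$. Let $\mathbf 1_j$ denote the unit vectors of $\mathbb R^m$, and extend this action linearly.

The target depends on a secret $v\in\{\pm1\}^m$ with $v_{2a}=-v_{2a-1}$ for all $a$. There are $2^{m/2}$ secrets, and each satisfies $e(v)=v_i(\mathbf 1_{j'}-\mathbf 1_j)$. For $k<m$, put $p_k=2^{k-m-1}$ and $\lambda_k=p_k/(4m)$. Put $p_m=\lambda_m=0$.

Given $e_k=e$, state $q$ of a layer $k<m$ moves to layer $k+1$ according to the vector
$$(1-p_k)\big(\mathbf 1_{e(q)}-\lambda_k\,e(v)\big)+\tfrac{p_k}{m}(1,\dots,1)+\lambda_{k+1}v .\tag{4}$$
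Since $p_k/m\ge\lambda_k+\lambda_{k+1}$, this is a probability vector. It gives $e(q)$ probability at least $1-p_k\ge3/4$.

Its entries are dyadic with $O(m)$ bits. So the move can be made a deterministic function of $e_k$ and of $Z\bar v$, where $\bar v$ is the $0/1$ encoding of $v$ and the product is over $\mathbb F_2$. The vectors $Z\bar v$ are uniform, and they are independent for any two distinct secrets. In layer $m$, state $q$ moves to state $e_m(q)$ of the same layer. The guard family consists of all these partitions.

*Observability.* Averaging (4) over $e$ shows that each state is reached with probability at least $1/(2m)$. For any two states, the triples prescribe one final and one nonfinal successor with probability at least $1/(2m)$. Given the triples, both states follow them with probability at least $1/2$.

*The step learner.* Let $U=u\circ g$, where $g$ belongs to state $q$ of layer $k$. We try all pairs $(k,q)$. Put $\Lambda=\max u-\min u$. The first candidate is $\mathbb E[U\mid e_k]$, whose error is at most $2p_k\Lambda$. This suffices when $p_k\Lambda\le\theta/20$.

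Suppose $p_k\Lambda>\theta/20$. By (4), the numbers $B_j=\mathbb E[U\mid e_k=(1,j,j)]$ equal $(1-p_k)u_j$ plus a common constant. They reveal $j,j'$ with $u_{j'}-u_j\ge\Lambda/2$. For $e=(i,j,j')$,
$$B_{e(q)}-\mathbb E[U\mid e_k=e]=(1-p_k)\,\lambda_k\,(u_{j'}-u_j)\,v_i .$$
This has the sign of $v_i$ and absolute value $\Omega(\theta/m)$. So tolerance $\theta/\mathrm{poly}(m)$ reveals $v$, and hence $g$. The second candidate is $\mathbb E[U\mid g]$.

We select among all candidates $\hat U_a$ by the minimum distance rule [11]. That is, we take the candidate $\hat U$ minimizing $\max_{a,a'}|\mathbb E[\mathrm{sign}(\hat U_a-\hat U_{a'})(\hat U-U)]|$. By the triangle inequality, its error is at most three times the least error, plus a constant times the tolerance. The learner is therefore sharp.

*The lower bound.* Fix the triples of a word. Let $\mu_k$ be the distribution of the state after $k\le m$ letters, and put $\nu_k=\mu_k-\lambda_kv$. Then (4) gives
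$$\nu_{k+1}=(1-p_k)\,e(\nu_k)+\tfrac{p_k}{m}(1,\dots,1),$$
where $e$ is the triple read at that step. This recursion does not involve $v$ and does not increase $\ell_1$ distances. The same is true of the moves within layer $m$. Moreover, $\|\nu_0-\mathbf 1_1\|_1\le2^{-m}$, and $v$ sums to zero over the final states.

Let $f_v$ be the label function at some length. By the above, $\mathbb E[f_v\mid\text{triples}]$ is within $2^{-m}$ of a function $F$ that does not depend on $v$. The functions $f_v-\mathbb E[f_v\mid\text{triples}]$ are pairwise orthogonal, by the pairwise independence of the vectors $Z\bar v$.

Answer each query as if $\mathbb E[y\mid w]=F(w)$. If the cost is $T\le2^{m-2}$, Bessel's inequality shows that each answer is invalid for $O(T^2)$ secrets.

Finally, consider state $1$ of layer $m-1$ under two secrets. Given the triples, its two moves are independent, and no entry of (4) exceeds $0.9$. So they differ with probability at least $0.1$, under any renaming of the states. Each state of an output can thus copy this state for at most one secret. An output is then a $0.01$-copy for at most $m^2+1$ secrets. Hence $O(T^3)+m^2+1\ge0.9\cdot2^{m/2}$. ∎

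## 5 Comparison to Previous Results

We first compare with Habermehl and Loulergue [16] and Fisman et al. [14]. Their algorithms identify interval automata exactly, in polynomial time, from any sample that contains a prescribed set of words. Our guarantees are of a different kind. They need independent letters and give approximate guards, but they need no particular word or letter to occur, and they tolerate random label noise. They also cover guards in unbounded dimension, through a black box.

The algorithm MAT\* [2] is a black-box lifting too. It determines where a letter leads by querying several words that contain this letter. A passive learner cannot do so, and $\mathtt{Fork}$ replaces this operation. Theorem 4 shows that passive SQ learning has limits that MAT\* does not have.

For finite alphabets, conditions similar to Definition 1 appear in the work of Clark and Thollard [9]. Condition (N3) resembles the nonsingularity assumptions used for hidden Markov models [21]. Cheng [7] recently learned random automata over two letters from one label per word. In these settings there are no guards to learn.

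Several tools come from earlier work. The use of one independent part of an example as a noisy label for another is due to Blum and Mitchell [6]. Running an SQ learner on substitute answers, in order to extract an informative query, is standard in characterizations of the model [13]. Aslam and Decatur [3] obtained a tolerance nearly linear in the error by boosting. Lemma 1 extends this to unknown step heights, using the branching-program boosters of [17, 20]. Estimates whose bias is a product of two errors are familiar in statistics [8]. To our knowledge, the forking simulation and the use of such estimates to stop the growth of errors along an automaton are new.

## 6 Conclusion and Future Work

For random words with independent letters, a distribution-free SQ learner for the predicates is enough to learn two-way symbolic automata passively. The time is polynomial for observable automata with bounded $k+r$, and for nondegenerate automata of any depth with bounded $r$. Three questions remain.

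1. Can (N3) be dropped for two-way guards? Our lower bound in terms of depth uses states with many successors, so it does not settle this.
2. Can (N1) be weakened to ask only that each state is likely to be visited at some time? Our proof needs every state that contaminates a view to have been found already.
3. Theorem 1 lets the letter distribution depend on the state. Does Theorem 3 extend to this case, which would cover traces generated by the system itself?
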